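# Exponential forgetting in probabilistic planning with local missing information

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for partially known environments scale by forgetting. PPCP, for example, lets each search remember only the last $k$ favourable observations, and no general bound on the resulting loss was given with it. We bound the loss for all *local* problems. In these, the hidden variables are static and independent, action costs lie in $[1,\kappa]$, and a detour of cost at most $\kappa$ joins any two states that share an action or a hidden variable. The graph and the number of unknowns are arbitrary, and sensing and actuation may be noisy.

We prove that planning with a window of the last $k$ steps yields a policy within a factor $1+\Gamma e^{-k/\Gamma}$ of optimal, where the large constant $\Gamma$ depends only on $\kappa$. The decay cannot be faster than exponential. For fixed $\kappa$ and bounded branching, this gives a deterministic fully polynomial approximation scheme, although the exact value is #P-hard. On noiseless local problems with clear preferences, the same error bound holds for PPCP when the detours are supplied as actions. We also obtain an approximation scheme for grid navigation with bounded cost ratio and independently blocked cells below the percolation threshold, with start and goal on a free border.

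## 1. Introduction

A robot crossing unknown terrain accumulates observations, and an optimal policy may depend on all of them. The belief space is therefore exponential in the number of unknowns. Even with independent unknowns, optimal planning is PSPACE-hard [2,4].

Likhachev and Stentz [1] avoided this growth by making their searches forget. Their planner, PPCP, handles thousands of unknowns, and it is optimal whenever some optimal policy never reuses a favourable observation. They asked for general bounds on its suboptimality when this condition fails. They also raised the question of large-scale planning with sensor and actuator noise. Both questions depend on how much an old observation can be worth.

The usual argument for short memory is that recent observations nearly determine the belief. That argument is unavailable here, because the environment is static and a forgotten observation stays true. One has to show instead that the agent has no reason to go back. This is not obvious. Travel through known territory can be $\kappa$ times cheaper than travel through unknown territory, so a scouting loop might pay for itself by making further loops cheaper, on ever larger scales.

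We show that in local problems this stops at a scale that depends only on $\kappa$. There is a potential on the states such that *everything* learned in a region, however large, lowers the cost-to-go by at most a constant below the least potential in the region (Theorem 1). Consequently, optimal policies return to old places exponentially rarely (Theorem 2). This yields the exponential error bound and the fully polynomial scheme (Theorem 3), and the guarantee for PPCP (Theorem 4).

Sections 2 and 3 define the problem and locality. Section 4 gives the algorithm and Section 5 analyses it. Section 6 treats PPCP. Section 7 treats random obstacle fields, which are not local. Section 8 proves lower bounds, and the last sections discuss earlier work and open questions.

## 2. Planning with missing information

**Notation.** There are $n$ states, including a start and a goal $g$. The agent always knows its state. The environment consists of independent hidden variables with finite ranges and known priors. Their values never change.

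A *step* from a state $x\ne g$ has two parts. First, the agent receives a signal about each variable in a given, possibly empty, set $O(x)$. Second, it chooses one of finitely many actions and observes the outcome: a cost, a successor state and possibly a signal. Each action is *controlled* by at most one variable. Given the value of the variable concerned, each signal or outcome is drawn independently from a known finite distribution. The objective is to reach $g$ at minimum expected cost.

In the model of [1], $O(x)$ is empty, outcomes are deterministic, and an action reveals its controlling variable. In shortest paths with recourse [2,3], $O(x)$ consists of the edges at $x$.

**Beliefs.** Posteriors remain product distributions, and a *belief* means any product distribution on the variables. We write $v(x,Q)$ for the optimal expected cost from $x$ under belief $Q$, and $v^*$ for its value at the start under the prior. The function $v$ satisfies Bellman's equation, and there is a stationary optimal policy $\pi^*$ [5].

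## 3. Local missing information

A step from $x$ *involves* the variables in $O(x)$ and the variable controlling the chosen action. We call $x$ a *site* of a variable if some step from $x$ can involve it. Two states are *neighbours* if they are equal, if one is a possible successor of the other, or if they are sites of a common variable. Let $d$ denote distance in the neighbour graph, which we assume connected.

**Definition 1.** Let $\kappa\ge2$ be an integer. A problem is *$\kappa$-local* if:

1. every cost lies in $[1,\kappa]$;
2. for each $x\neq g$ and each neighbour $y$, we are given a policy that begins with an action at $x$, uses no earlier observations, and reaches $y$ or $g$ at expected cost at most $\kappa$, for all values of the hidden variables.

**Examples.** An undirected graph with independent edge costs in $[1,W]$, seen from the endpoints, is $O(W)$-local. So is a network with costs in $[1,W]$ whose edges may be blocked, if each such edge has a certain bypass of cost $O(W)$. Adding noisy sensors with a range of $r$ edges multiplies $\kappa$ by $O(r)$.

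**Detours.** For each $x\ne g$ and each neighbour $y$, we add a deterministic, uninformative action of cost $\kappa$ from $x$ to $y$, called a *detour*. This leaves $v$ unchanged, since a detour can be carried out by the policy in Definition 1, ignoring what is observed on the way. The *branching* $b\geq2$ bounds the number of possible (signals, action, outcome) combinations at a state, detours included.

## 4. Planning with a window

The *window model* $\mathcal M_k$ is a finite Markov decision process. Its state is the agent's state together with the record of the last $k$ steps. Each step is generated as in Section 2, under the belief obtained by conditioning the prior on this record alone. The model has at most $2nb^k$ states. We solve it by linear programming [5], and write $w_k$ for its optimal cost from the start with an empty record.

Call a variable *expired* at step $t$ if it was involved in a step before $t-k$. The policy $\rho_k$ executes the optimal policy of $\mathcal M_k$ in the real environment as follows.

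- Observations of unexpired variables are passed to the model.
- Observations of expired variables are drawn privately, with the distribution that the model prescribes.
- An action controlled by an expired variable is replaced by the detour to the privately drawn successor.

The record contains every observation of an unexpired variable that the model has received. The simulated trajectory therefore has exactly the law it has in $\mathcal M_k$. Besides the record, $\rho_k$ stores only which variables have expired.

Write $X_t$ for the state at time $t$. Step $t$ is *stale* if $X_t$ is a neighbour of some $X_s$ with $s<t-k$, and $N_k$ is the number of stale steps. Only a stale step can involve an expired variable, so

$$\operatorname{cost}(\rho_k)\le w_k+\kappa\,\mathbb E N_k. \tag{1}$$

## 5. Theoretical properties

Throughout this section the problem is $\kappa$-local.

### 5.1. A potential on the states

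Fix a belief $P$, called the *base*. Let $B$ be a set of states containing $g$. A variable is *inside* $B$ if all its sites are in $B$. A *$B$-policy* ignores signals about variables not inside $B$, and takes no action that they control. Let $v_B(x)$ be the least expected cost of a $B$-policy from $x$ under $P$. Randomization does not lower it. It is non-increasing in $B$, and $v_B(x)\le\kappa+v_B(y)$ for neighbours $x,y$.

**Imitation.** Suppose that $Q$ agrees with $P$ on the variables inside $B$. Then a $B$-policy under $P$ can reproduce the law of any policy under $Q$. It draws private values for the other variables from $Q$, simulates their observations, and replaces the actions they control by detours. Each replacement adds at most $\kappa$ to the cost and occurs at a neighbour of a state outside $B$.

We now order the states in the manner of Dijkstra's algorithm [6]. Put $z_0=g$ and $\psi(g)=0$. For $i\ge1$, let $B_i=\{z_0,\dots,z_{i-1}\}$, let $z_i$ minimize $v_{B_i}$ outside $B_i$, and put

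$$\psi(z_i)=\max_{1\le j\le i}v_{B_j}(z_j).$$

Thus $\psi$ is non-decreasing along the order, and $v_{B_i}(z_i)\le\psi(z_i)$.

**Lemma 1.** (a) *If $x,y$ are neighbours, then $|\psi(x)-\psi(y)|\le\kappa$.*

(b) *If $m>0$, $B=\{\psi<m\}$ and $x\notin B$, then $v_B(x)\ge m$.*

*Proof.* (a) Let $x=z_i$ and $y=z_j$ with $i<j$. For $i<l\le j$,

$$v_{B_l}(z_l)\le v_{B_l}(y)\le\kappa+v_{B_l}(x)\le\kappa+\psi(x).$$

(b) We have $B=B_i$ for the first $i$ with $\psi(z_i)\ge m$. The running maximum increases at $i$, so $m\le\psi(z_i)=v_B(z_i)\le v_B(x)$. ∎

A *situation* over $P$ is a triple $(x,Q,A)$ in which $A$ is a set of states containing $x$, and $Q$ agrees with $P$ on every variable with no site in $A$. One should think of $A$ as the explored region. Let $z(A)$ be its first state in the order, and call $m=\psi(z(A))=\min_A\psi$ its *level*.

Let $\alpha$ be the supremum of $m-v(x,Q)$ over all bases and all situations. It measures the greatest advantage that information can give, and $0\le\alpha\le\kappa n$. Every situation satisfies

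$$m-\alpha\le v(x,Q)\le m+\kappa\,d(x,z(A)). \tag{2}$$

For the upper bound, take detours to $z(A)=z_i$ and follow an optimal $B_i$-policy. The sets $A$ and $B_i$ are disjoint, so $Q$ and $P$ agree inside $B_i$. Our main task is to bound $\alpha$ independently of $n$.

### 5.2. Runs and milestones

A *run* is an adapted sequence of states $X_t$, beliefs $Q_t$ and costs in $[1,\kappa]$, stopped at the time $T$ when it reaches $g$. We require that $X_{t+1}$ is a neighbour of $X_t$, and that $Q_{t+1}$ differs from $Q_t$ only on variables with site $X_t$. Let $C_t$ be the cost paid before time $t$, and put $U_t=v(X_t,Q_t)$.

A run is *efficient* if $U_t+C_t$ is a supermartingale. In that case $\mathbb ET\le\mathbb EC_T\le U_0$. Under $\pi^*$, this process is a martingale.

Every run satisfies

$$|U_{t+L}-U_t|\le\alpha+\kappa L. \tag{3}$$

Indeed, take the base $Q_t$ and the region $\{X_t,\dots,X_{t+L}\}$. By (2), both values lie in $[m-\alpha,m+\kappa L]$.

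Now let a run start in a situation $(X_0,Q_0,A_0)$. Put $A_t=A_0\cup\{X_1,\dots,X_t\}$. Then $(X_t,Q_t,A_t)$ is a situation, and its level $m_t$ satisfies $0\le m_t-m_{t+1}\le\kappa$.

Call $t\le T$ a *milestone* if $m_t+t/2\le m_s+s/2$ for all $s\le t$. Time $0$ is a milestone. At a milestone $t\ge1$ we have $m_t<m_{t-1}$. Hence $X_t=z(A_t)$, and $U_t\le m_t$ by (2).

The *age* $\ell_t$ is the time since the last milestone at or before $t$. That milestone minimizes $m_s+s/2$ on $[0,t]$, so

$$m_{t-\ell_t}-m_t\le\ell_t/2. \tag{4}$$

The milestones cut any interval $[0,\tau]$, $\tau\leq T$, into *gaps*, the last of which ends at $\tau$. Applying (4) one step before the end of a gap $[s,s+L]$ gives

$$m_s-m_{s+L}\le L/2+\kappa. \tag{5}$$

The next lemma says that a return to an old level forces a large age.

**Lemma 2.** *If $t'\le t\le T$ and $\psi(X_t)\ge m_{t'}-\kappa$, then $t-t'<3\kappa(\ell_t+1)$.*

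*Proof.* Let $s=t-\ell_t$. The claim is clear if $s\le t'$. Otherwise $s\ge1$, and

$$m_{t'}-\kappa\le\psi(X_t)\le m_s+\kappa\ell_t\le m_{t'}-(s-t')/2+\kappa\ell_t.$$

Hence $t-t'\le(2\kappa+1)\ell_t+2\kappa$. ∎

In an efficient run, ages much larger than $\alpha$ are unlikely.

**Lemma 3.** *Let $\beta\ge\max(\alpha,1)$ be an integer and $\Lambda=1728\kappa^3\beta$. In an efficient run with $U_0\le m_0$, for every $H\geq0$,*

$$\mathbb E\,\#\{t:H\le t\le T,\ \psi(X_t)\ge m_0-\kappa\}\le\Lambda^2e^{-H/\Lambda}.$$

*Proof.* Suppose $\ell_t=u$. Then $U_{t-u}\le m_{t-u}$, while $U_t\ge m_{t-u}-u/2-\beta$ by (2) and (4). So $U+C$ rises by at least $u/2-\beta$ over $[t-u,t]$.

For $u\ge4\beta$, cut this interval into at most $2u/\beta$ blocks of length at most $\beta$. By (3), $U+C$ changes by at most $3\kappa\beta$ on a block. With $\lambda=576\kappa^2\beta$, Azuma's inequality for a rise of $u/4$ gives

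$$\Pr(t\le T,\ \ell_t=u)\le2e^{-u/\lambda}.$$

For $u<4\beta$ this bound is trivial. By Lemma 2, time $t$ is counted only if $\ell_t>t/(3\kappa)-1$. This has probability at most $3\lambda e^{-t/\Lambda}\le(\Lambda/2)e^{-t/\Lambda}$. Sum over $t\ge H$. ∎

### 5.3. The advantage of information is bounded

Lemma 3 alone leads to a circle: it bounds the reuse of information in terms of $\alpha$, while $\alpha$ is bounded in terms of reuse. To break the circle, we show that the level cannot fall much faster than cost is paid, with an error that does not involve $\alpha$.

In the next two lemmas the run follows $\pi^*$ from an arbitrary situation. The first concerns a period in which ages stay small.

**Lemma 4.** *Let $r\ge1$ be an integer, and condition on the history up to a milestone $s$ with $1\le s<T$. Let $\sigma\in[s,T]$ be a bounded stopping time with $\ell_t<r$ for $s\le t<\sigma$. Then*

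$$\mathbb E[m_s-m_\sigma-(C_\sigma-C_s)]\le5\kappa^2r.$$

*Proof.* Let $B=\{\psi<m_{s-1}\}$. By Lemma 1(b),

$$v_B(X_s)\ge v_B(X_{s-1})-\kappa\ge m_s-\kappa.$$

The sets $A_{s-1}$ and $B$ are disjoint, so $Q_s$ agrees with the base inside $B$. A $B$-policy from $X_s$ can therefore imitate the run until $\sigma$. A replaced step $t$ has $\psi(X_t)\ge m_{s-1}-\kappa$, so $t-s+1<3\kappa r$ by Lemma 2. The replacements add at most $3\kappa^2r$.

The state $z_i=z(A_\sigma)$ was visited at or after the last milestone, hence within the last $r$ steps. Let the policy return to it by detours, at cost at most $\kappa r$, and then follow an optimal $B_i$-policy. This is allowed because $B_i\subseteq B$. No variable inside $B_i$ has been involved, so this last part has expected cost at most $m_\sigma$. Therefore

$$m_s-\kappa\le\mathbb E[C_\sigma-C_s+m_\sigma]+3\kappa^2r+\kappa r.\qquad∎$$

We must restart Lemma 4 at every gap longer than $r$. A much longer gap wastes more than the restart costs, and averaging over $r$ exploits this.

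**Lemma 5.** *Let $M=24\kappa^2$, let $q\ge0$ and $H\ge1$ be integers, and put $R=M^{q+1}$ and $\delta=(1+1/M)^{-q}$. Let $\tau=\min(T,H)$ and $Z=m_0-m_\tau-C_\tau$. The lengths $L_i$ of the gaps of $[0,\tau]$ satisfy*

$$\mathbb E\sum_{L_i>R}L_i\le R+M\delta H-4\,\mathbb EZ.$$

*Proof.* Fix an integer $r\ge1$. Start an *epoch* at the first positive milestone. End it when the age reaches $r$ or the time reaches $\tau$. Start the next epoch at the next milestone, and continue until $\tau$.

The number of epochs is at most one plus the number of gaps longer than $r$. By Lemma 4, each contributes at most $5\kappa^2r$ to $Z$ in conditional expectation.

The remaining time consists of the first gap and the last $L-r$ steps of each other gap of length $L>r$. By (5), these contribute at most $\kappa-L_1/2$ and $\kappa+r-L/2$, respectively. Since $\kappa+r\le\kappa^2r$,

$$4\,\mathbb EZ\le Mr+\mathbb E\sum_{L_i>r}(Mr-2L_i). \tag{6}$$

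Average (6) over $r=M^j$, $0\le j\le q$, with weights

$$\omega_0=\delta,\qquad \omega_j=\frac1M\sum_{l<j}\omega_l\quad(j\geq1).$$

The weights sum to one, and the first term of (6) averages to at most $R$. A gap with $M^j<L\le M^{j+1}$, where $0\le j\le q$, contributes at most

$$L\Big(M\omega_j-\sum_{l<j}\omega_l\Big).$$

This is zero for $j\ge1$ and $M\delta L$ for $j=0$. A gap with $L>R$ contributes at most $-L$. Finally, $\sum L_i\le H$. ∎

Consider now an agent whose advantage is nearly maximal. It must spend much time in the explored region, since that is where the advantage comes from. But such returns waste cost, and the advantage cannot grow to make up for the waste.

**Theorem 1.** *Every $\kappa$-local problem has $\alpha\le\exp(O(\kappa^2\log^2\kappa))$, with an absolute implied constant.*

*Proof.* Put $\beta=\lceil\alpha\rceil$. We may assume $\beta\ge M^2$. Choose a base and a situation with $m_0-U_0\ge\alpha-1$, and follow $\pi^*$. Let $N$ count the steps with $\psi(X_t)\ge m_0-\kappa$.

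Imitate the whole run with $B=\{\psi<m_0\}$. Lemma 1(b) gives $m_0\le U_0+\kappa\,\mathbb EN$, so

$$\beta-2\le\kappa\,\mathbb EN. \tag{7}$$

Take $H=\lceil2\Lambda\ln\Lambda\rceil$, and let $q$ be largest with $R=M^{q+1}\le\sqrt\beta$. By optional stopping and the definition of $\alpha$,

$$\mathbb EZ=(m_0-U_0)-\mathbb E[m_\tau-U_\tau]\ge-1.$$

Split the steps counted by $N$ into three groups.

- At most $3\kappa(R+1)$ have $t<3\kappa(R+1)$.
- Those with $3\kappa(R+1)\le t<\tau$ have age above $R$ by Lemma 2, so they lie in gaps longer than $R$.
- Those with $t\ge H$ number at most one in expectation, by Lemma 3.

Lemma 5 now gives

$$\mathbb EN\le3\kappa(R+1)+R+M\delta H+5\le5\kappa R+M\delta H.$$

Since $M^{q+2}>\sqrt\beta$, we have $\delta\le2\beta^{-\eta}$, where

$$\eta=\frac{\ln(1+1/M)}{2\ln M}=\Theta\Big(\frac1{\kappa^2\log\kappa}\Big).$$

Substituting in (7) yields $\beta=O(\kappa^6\beta^{1-\eta}\ln(\kappa\beta))$. Thus $\eta\ln\beta\le O(\ln\kappa)+\ln\ln\beta$, and $\ln\beta=O(\eta^{-1}\ln(\kappa/\eta))$. ∎

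From now on, $\beta=\beta(\kappa)$ is an integer bound supplied by Theorem 1, $\Lambda$ is as in Lemma 3, and $\varepsilon_k=\Lambda^2e^{-k/\Lambda}$. Because the bound holds for every base, we can restart the analysis at any time.

**Theorem 2.** *In a $\kappa$-local problem, every efficient run satisfies $\mathbb EN_k\le\varepsilon_kU_0$. In particular, this holds under $\pi^*$.*

*Proof.* Condition on the history up to a time $s<T$. Take the base $Q_s$ and the region $\{X_s\}$. Then $U_s\le\psi(X_s)$ by (2), and every neighbour of $X_s$ has potential at least $\psi(X_s)-\kappa$. By Lemma 3, the expected number of visits to these neighbours after time $s+k$ is at most $\varepsilon_k$. Sum over $s$ and use $\mathbb ET\le U_0$. ∎

### 5.4. Near-optimality of window planning

Theorem 2 says that an optimal agent loses little by forgetting. We also need that a planner cannot profit from forgetting. In $\mathcal M_k$ it could, for instance, leave a bad edge and return once the edge has been redrawn.

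**Lemma 6.** *Put $r=\lfloor k/(3\kappa)\rfloor$, $D=2(\beta+2\kappa)$ and $\varepsilon_k'=\sum_{L>r}DL\,e^{-L/(32D^2)}$. Suppose $r\ge8(\kappa+\beta)$. Every policy of $\mathcal M_k$ with finite expected cost $w$ from the start satisfies*

$$w-v^*\ge\tfrac18\,\mathbb EN_k-\varepsilon_k'w.$$

*Proof.* Let $Q_t$ give each variable the belief it had in the model just after the latest step that involved it, or its prior if there was none. This defines a run. Take the prior as base and $A_0=\{X_0\}$. Let $\xi_t$ be the increment of $U+C$ at step $t$. Then $\sum_t\xi_t=C_T-v^*$, and $|\xi_t|\le D/2$ by (3).

Call step $t$ *young* if $\ell_t<r$. This is determined by the history $\mathcal F_t$ before the step. By Lemmas 1(a) and 2, a young step is not stale. All variables with site $X_t$ are then unexpired, so the step is a genuine step of the original problem from $(X_t,Q_t)$. Bellman's inequality gives $\mathbb E[\xi_t\mid\mathcal F_t]\ge0$.

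Put $\mu_t=\xi_t-\mathbb E[\xi_t\mid\mathcal F_t]$ on young steps, and $\mu_t=0$ otherwise. These are martingale differences bounded by $D$. Since $\mathbb ET\le w$, their total has mean zero.

Cut $[0,T]$ into gaps. A gap of length at most $r$ has only young steps, so $\sum\xi_t\ge\sum\mu_t$ on it. On a gap $[s,s+L]$ with $L>r$, we use $U_s\le m_s$, (2) and (5) to get

$$\sum\xi_t\ge(m_{s+L}-\beta)-m_s+L\ge L/2-\kappa-\beta\ge3L/8.$$

On the same gap, $\sum\mu_t\le L/4+DL\,\mathbf 1[E_{s,L}]$, where $E_{s,L}$ is the event $\mu_s+\dots+\mu_{s+L-1}>L/4$. All stale steps lie in these long gaps. Hence

$$C_T-v^*\ge\sum_t\mu_t+\frac{N_k}8-\sum_{s<T}\sum_{L>r}DL\,\mathbf 1[E_{s,L}].$$

Azuma's inequality gives $\Pr(E_{s,L}\mid\mathcal F_s)\le e^{-L/(32D^2)}$. Take expectations. ∎

The two directions combine into the main result.

**Theorem 3.** *There is $\Gamma=\exp(O(\kappa^2\log^2\kappa))$ such that, for every $\kappa$-local problem and every $k\geq0$,*

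$$|w_k-v^*|\le\Gamma e^{-k/\Gamma}v^*,\qquad \operatorname{cost}(\rho_k)\le(1+\Gamma e^{-k/\Gamma})v^*.$$

*Relative error $\varepsilon\in(0,1)$ is thus attained by solving a Markov decision process with at most $2nb(\Gamma/\varepsilon)^{\Gamma\ln b}$ states. For rational data and fixed $\kappa$ and $b$, this is a deterministic fully polynomial approximation scheme, which outputs the estimate $w_k$ and the randomized policy $\rho_k$.*

*Proof.* A policy of $\mathcal M_k$ can imitate $\pi^*$. It passes the model's observations of unexpired variables to $\pi^*$. For expired variables, it draws observations privately from the full belief of $\pi^*$, and replaces the actions they control by detours. By Theorem 2,

$$w_k\le(1+\kappa\varepsilon_k)v^*.$$

Using detours alone also gives $w_k\le\kappa\,d(X_0,g)\le\kappa v^*$.

Suppose that $k$ is large enough for Lemma 6, and apply it to the optimal policy of $\mathcal M_k$. We obtain

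$$w_k\ge(1-\kappa\varepsilon_k')v^*,\qquad \mathbb EN_k\le8\kappa(\varepsilon_k+\varepsilon_k')v^*.$$

With (1), this proves both bounds for some $\Gamma$ polynomial in $\kappa$ and $\beta$. For smaller $k$, they follow from $w_k\le\kappa v^*$ and $\operatorname{cost}(\rho_k)\le\kappa w_k$ after enlarging $\Gamma$. For the last claims, take $k=\lceil\Gamma\ln(\Gamma/\varepsilon)\rceil$. ∎

## 6. Application to PPCP

Consider the noiseless model of [1] with *clear preferences*. That is, each variable has a preferred value, and whenever an action senses the variable, the corresponding outcome $Y^+$ minimizes cost plus optimal cost-to-go among the outcomes.

In [1, Section 6.1], the state is augmented with a queue of the last $k$ variables found to have their preferred values. A *forgetful state* consists of the agent's state, this queue and all non-preferred values seen so far. The value $v^u$ of [1] is zero at the goal and otherwise satisfies

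$$v^u(X)=\min_a\sum_Y\Pr(Y\mid X,a)\max\{c_Y+v^u(Y),\ c_{Y^+}+v^u(Y^+)\}. \tag{8}$$

Here $c_Y$ is the cost of outcome $Y$, and $Y^+=Y$ if the outcome is certain. Theorem 6 of [1] states that PPCP terminates with a policy of expected cost at most $v^u(X_{\rm start})$. It remains to compare this value with $v^*$.

**Theorem 4.** *Consider a $\kappa$-local problem in the model of [1], with clear preferences and with the detours included as actions. For queue length $k$,*

$$v^u(X_{\rm start})\le(1+\kappa\Lambda^2e^{-k/\Lambda})\,v^*.$$

*The same bound therefore holds for the policy returned by PPCP.*

*Proof.* We generate a run and a sequence of forgetful states together. The run remembers all outcomes and chooses its actions by $\pi^*$. There are three kinds of step.

1. The action senses a new variable. Draw its outcome $Y$, and replace it by $Y^+$ if the second entry of the maximum in (8) is larger. Both sequences receive the resulting outcome.
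2. The action is controlled by a variable that was found preferred and has left the queue. The forgetful sequence takes the detour to the run's successor. This step is stale.
3. Otherwise, both sequences know the outcome and take the action.

By clear preferences, a replacement by $Y^+$ never increases cost plus $v$. The run is therefore efficient, and Theorem 2 applies. The forgetful sequence pays at most $v^*+\kappa\varepsilon_kv^*$ in expectation.

By (8), its accumulated cost plus $v^u$ is a submartingale. The increments are bounded, since detours give $v^u\le\kappa n$, and $\mathbb ET<\infty$. Optional stopping proves the claim. ∎

## 7. Application to navigation among random obstacles

In the navigation problem of [1, Section 8.1], a robot on a rectangular grid attempts moves to the eight surrounding cells. An attempt reveals whether the target cell is blocked, and succeeds if it is free. This problem is not local, because blocked cells cannot be entered and obstacles can be arbitrarily large.

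We assume that attempts have known costs in $[1,W]$, which may depend on the cells and the outcome. Cells are blocked independently, each with its own probability at most $p$. The border cells are free and contain the start and the goal, so the goal is reachable.

A *cluster* is a maximal set of blocked cells connected through sides. Let $p_c\approx0.593$ be the site percolation threshold of the square lattice. For $p<p_c$, the cluster $\mathcal C$ of a given cell in percolation with parameter $p$ satisfies $\mathbb Ee^{2\theta|\mathcal C|}<\infty$ for some $\theta>0$ [7].

**Theorem 5.** *Fix $p<p_c$ and $W$. For the problem just described, a policy of expected cost at most $(1+\varepsilon)v^*$ can be computed in time $f(\varepsilon)$ times a fixed polynomial in the input size, for some function $f$.*

*Proof.* Assume $\varepsilon<1$. Distances are in the maximum norm, and paths use the eight moves.

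**The relaxed problem.** Allow the agent to jump to any cell within distance two, blocked or not, at cost $\kappa\geq W$. This problem is $\kappa$-local, has constant branching, and has value at most $v^*$. Theorem 3 gives a policy for it of cost at most $(1+\varepsilon)v^*$. Call an agent following this policy the *ghost*, and let $T$ be its number of steps. We will choose $\kappa=O(\log(2/\varepsilon))$ and show that the robot can track the ghost at extra expected cost $O(\varepsilon)\,\mathbb ET$.

**Walls.** The *hull* of a cluster $C$ consists of the cells that cannot be joined to the border by a path avoiding $C$. The cells outside the hull that share a side with $C$ are free, and border following [8] tours them in $O(|C|)$ moves. During the tour, the robot probes every cell adjacent to these cells.

It thereby learns the hull and every cell on either side of its boundary. It can then move next to any outside cell adjacent to the hull, and attempt to enter it. The whole operation costs at most $c_0W|C|$, for an absolute constant $c_0$.

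The unprobed cells of the hull can never be sensed by the robot. If the ghost asks about one, the robot draws its value privately from the prior. This does not change the law of the process, so we may analyse it as though the true values were supplied.

**Tracking.** Cut the ghost's trajectory into *legs* just before each attempt on a cell that it has not attempted before. Each cell starts at most nine legs. Expanding jumps into at most two moves turns each leg into a path.

The robot simulates a leg and then follows its path. On meeting a cluster, it tours the wall and rejoins the path after the path's last visit to the hull. If the leg ends inside the hull, the robot waits at the wall, and rejoins in the same way once a leg ends outside. If the robot is at the ghost's cell when a leg ends, it makes the ghost's next attempt for real. If it is waiting, it can already answer that attempt.

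Within a leg, each cluster is toured at most once, and only if the path meets it. Charge the tour to the path's arrival at the blocked cell met by the robot or, for a waiting robot, at the last blocked cell before leaving the hull. Each arrival is charged at most twice, and each belongs to a jump. So $\kappa=\lceil2W+4c_0Wr\rceil$ pays for the moves of a jump and for all tours of clusters of size at most $r$.

For a path or set $\gamma$, let $\mathrm{wt}(\gamma)$ be the total size of the clusters larger than $r$ that it meets. Let $F_x$ be the maximum of $\mathrm{wt}(\gamma)-\varepsilon|\gamma|$ over paths from $x$, where $|\gamma|$ counts moves. The robot's extra cost is at most

$$c_0W\Big(2\varepsilon T+9\sum_{x\text{ visited by the ghost}}F_x\Big). \tag{9}$$

**Large clusters.** For $j>r$, let $G_{x,j}$ be the event that some path from $x$ with at most $j/\varepsilon$ moves has weight at least $j$. Then $F_x\le\sum_{j>r}j\,\mathbf 1[G_{x,j}]$. Cluster sizes can be capped at $j$ when deciding $G_{x,j}$, so this event depends only on cells within distance $2j/\varepsilon$ of $x$.

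Reveal the clusters meeting a fixed set $\gamma$ one at a time. The size of each new cluster is conditionally dominated by $|\mathcal C|$. Hence

$$\mathbb Ee^{\theta\,\mathrm{wt}(\gamma)}\le(1+\zeta_r)^{\#\gamma},\qquad \zeta_r=\mathbb E[e^{\theta|\mathcal C|};|\mathcal C|>r]=O(e^{-\theta r}).$$

Choose $c_1\ge1$ with $9^{1/c_1}\le e^{\theta/4}$, and tile the grid by boxes of side $a=\lceil c_1/\varepsilon\rceil$. Record a path's box every $a$ moves. Each path in the definition of $G_{x,j}$ then lies in one of at most $9^{j/c_1}$ fixed sets, each with at most $18a^2j$ cells. If $18a^2\zeta_r\le\theta/4$, Markov's inequality and a union bound give $\Pr(G_{x,j})\le e^{-\theta j/2}$.

Whether the ghost ever comes within distance $2j/\varepsilon+1$ of $x$ is decided before it senses any cell on which $G_{x,j}$ depends. These two events are therefore independent. Each position of the ghost is that close to $O(j^2/\varepsilon^2)$ cells, so

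$$\mathbb E\sum_{x\text{ visited}}F_x\le\mathbb E[T+1]\sum_{j>r}O(j^3/\varepsilon^2)\,e^{-\theta j/2}.$$

Some $r=O(\log(2/\varepsilon))$ meets the condition on $\zeta_r$ and makes the last sum at most $\varepsilon$. Since $\mathbb ET\le2v^*$, the expectation of (9) is $O(\varepsilon)v^*$. Rescale $\varepsilon$. ∎

## 8. Lower bounds

Theorem 3 is tight in three respects: the exponential form of the decay, the need to approximate, and the need for bounded branching.

**Theorem 6.** *The following hold for $10$-local problems with deterministic actions and perfect sensing.*

(a) *For each $k\ge1$, there is a problem with constant branching in which $\rho_k$ costs at least $(1+2^{-k-7})v^*$. So does every policy whose decisions depend only on the current state and signals, the last $k$ steps and fresh randomness.*

(b) *Computing $v^*$ exactly is #P-hard, even with constant branching.*

(c) *If the branching is bounded only by the input size, then $v^*$ cannot be approximated to relative error $\varepsilon$ in time $f(\varepsilon)$ times a fixed polynomial, for any computable $f$, unless FPT = W[1].*

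*Proof.* Parts (a) and (b) use one construction. Take a layered directed graph with source $\sigma$ and with sink $g$ in layer zero. Each arc descends one layer, and each vertex lies on a source–sink path. Arc costs are independent and at least one, and their total excess over one is at most one on any directed path.

Take a walk $u_1,\dots,u_L=\sigma$ that visits the tail of every uncertain arc. It may ignore directions and may pause. Add a corridor $y_1\to\dots\to y_L\to\sigma$ with arcs of cost two, and start at $y_1$. If $u_i$ is a first visit, the arcs leaving $u_i$ are seen at $y_i$.

Each $y_i$ has an *exit*, seen at $y_i$, which costs $1$ or $10$ with equal probability. It leads to a private path to $g$ of $\mathrm{layer}(u_i)$ unit arcs. Finally, add all detours, at cost $10$.

Let $\phi$ be the layer in the original graph, the remaining length on private paths, and $\mathrm{layer}(u_i)+1$ at $y_i$. The *slack* of an action is its cost minus the drop in $\phi$, and is never negative. Cheap exits have slack $0$, corridor arcs have slack in $[1,3]$, and expensive exits and detours have slack at least $9$.

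Consider advancing to the first cheap exit, or else to $\sigma$ and along a shortest directed path. This incurs expected slack at most $3\cdot2+1=7$. It is therefore the optimal policy, and any deviation in the corridor loses at least $1$.

(a) Let the graph consist of two paths of two arcs. The costs on one path are $1$ and $3/2$. On the other they are $1$ and $h$, where $h$ is uniform on $\{1,2\}$. Let $u_1$ be the tail of the uncertain arc, and $u_2=\dots=u_{k+1}=\sigma$.

With probability $2^{-k-1}$, all exits are expensive. An agent that has not deviated then reaches $\sigma$ with the same window for both values of $h$, and a wrong choice there loses $1/2$. So, given that all exits are expensive, the agent errs somewhere with probability at least $1/2$. This also applies to $\rho_k$, which meets no expired variable on the way.

Expected cost minus $v^*$ equals the expected sum of these one-step losses, which is at least $2^{-k-3}$. Since $v^*\le9$, the claim follows.

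(b) Source–sink reliability in acyclic directed graphs is #P-hard [9]. Delete arcs that lie on no source–sink path. Use reliable arcs to bound the degrees and make the graph layered, with depth $d_0$. Give working arcs cost $1$ and failed arcs cost $1+1/d_0$. Add a certain source–sink path of total cost $d_0+1/d_0$.

The shortest path costs $d_0$ if the original network has a working path, and $d_0+1/d_0$ otherwise. Hence $v^*$ is an explicit rational number plus $2^{-L}/d_0$ times the failure probability.

(c) We reduce from multicoloured clique with $q$ colours, which is W[1]-hard [10]. Each vertex has a fair hidden bit. A *test* of a vertex is a state with two actions, which guess its bit. Both lead to the same next state, at cost $1$ for a correct guess and $2$ otherwise.

There is one hub for each pair of colours, in a fixed order. At a hub, the agent pays $1$ to choose an edge with those colours. It then tests the two endpoints, in order of colour, and reaches the next hub or finally $g$. Every state other than $g$ has its own visible exit to $g$, costing $1$ or $10$ with equal probability. Add the detours at cost $10$.

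Advancing until the first cheap exit costs at most $5$ in expectation. An optimal policy therefore takes every cheap exit, and never takes an expensive exit or a detour. A test costs $3/2$ on average for a new vertex and $1$ for a repeated one.

The first test of each colour is new. All other tests along a complete route can be repeats exactly when there is a multicoloured clique. In that case $v^*$ equals an explicit number. Otherwise it exceeds this number by at least $2^{-3\binom q2-1}$. So $\varepsilon=2^{-O(q^2)}$ distinguishes the cases. ∎

## 9. Related work

The closest work is that of Likhachev and Stentz [1]. The queue of recent outcomes, the value $v^u$ and the question of its suboptimality are theirs. Chatterjee, Kusnur and Likhachev [11] later reduced the number of PPCP searches by accepting bounded suboptimality. Theorem 4 concerns the loss caused by forgetting itself.

Shortest paths with recourse and the Canadian traveller problem are studied in [2,3]. Exact algorithms are known for special graphs, including acyclic ones [12]. Fried et al. [4] proved PSPACE-completeness, noted approximation ratios linear in the size of the graph, and asked which instances are easy to approximate. Theorem 3 gives a class defined by local conditions, with cycles and any number of unknowns allowed.

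The model $\mathcal M_0$ corresponds to the *reset* assumption, under which costs are redrawn at every visit. Provan [13] solved it in polynomial time, and Aksakalli et al. [14] used resets as a heuristic for obstacle fields. Theorem 3 shows that, in local problems, delaying the reset by $k$ steps makes its error exponentially small.

Short windows are known to suffice for partially observable processes under filter stability [15] or observability [16]. In those settings the window approximates the belief. Here it need not, and what decays is the probability of using old information. The route from exponential decay to an approximation scheme is familiar from correlation decay, for example in decision networks [17].

Among our tools, milestones are in the spirit of regeneration times for random walks in random environments [18]. Section 7 uses wall following as in the Bug algorithms [19], and cluster domination as in Fontes and Newman [20].

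## 10. Discussion and future work

The constant $\Gamma$ is very large, and it appears in the exponent of the running time. Our results determine how the required window depends on the accuracy and on the size of the problem. They give no useful numerical guarantee for the queue length $k=3$ used in [1]. We do not know whether $\Gamma$ can be polynomial in $\kappa$.

Theorem 4 bounds the cost of PPCP's policy, not the number of searches that PPCP performs. The polynomial running time belongs to the window algorithm. The scheme of Theorem 5 is not fully polynomial, because $\kappa$ grows as $\varepsilon$ shrinks. It remains open whether exponential forgetting holds when detour costs merely have exponential tails, or when hidden variables are weakly correlated.

## 11. Conclusions

With static independent unknowns, bounded costs and bounded detours, a planning window of $O(\log(1/\varepsilon))$ steps suffices for relative error $\varepsilon$, and this order is necessary. The window length does not depend on the graph or on the number of unknowns, and noise in sensing or actuation does not affect the bound. With bounded branching, such problems have a fully polynomial approximation scheme.

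## References

[1] M. Likhachev, A. Stentz, Probabilistic planning with clear preferences on missing information, Artificial Intelligence 173 (2009).

[2] C.H. Papadimitriou, M. Yannakakis, Shortest paths without a map, Theoretical Computer Science 84 (1991).

[3] G.H. Polychronopoulos, J.N. Tsitsiklis, Stochastic shortest path problems with recourse, Networks 27 (1996).

[4] D. Fried, S.E. Shimony, A. Benbassat, C. Wenner, Complexity of Canadian traveler problem variants, Theoretical Computer Science 487 (2013).

[5] D.P. Bertsekas, Dynamic Programming and Optimal Control, vol. II, Athena Scientific.

[6] E.W. Dijkstra, A note on two problems in connexion with graphs, Numerische Mathematik 1 (1959).

[7] T. Antunović, I. Veselić, Sharpness of the phase transition and exponential decay of the subcritical cluster size for percolation on quasi-transitive graphs, Journal of Statistical Physics 130 (2008).

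[8] A. Rosenfeld, Connectivity in digital pictures, Journal of the ACM 17 (1970).

[9] J.S. Provan, M.O. Ball, The complexity of counting cuts and of computing the probability that a graph is connected, SIAM Journal on Computing 12 (1983).

[10] M.R. Fellows, D. Hermelin, F. Rosamond, S. Vialette, On the parameterized complexity of multiple-interval graph problems, Theoretical Computer Science 410 (2009).

[11] I. Chatterjee, T. Kusnur, M. Likhachev, Fast bounded suboptimal probabilistic planning with clear preferences on missing information, in: Symposium on Combinatorial Search, 2021.

[12] E. Nikolova, D.R. Karger, Route planning under uncertainty: the Canadian traveller problem, in: AAAI, 2008.

[13] J.S. Provan, A polynomial-time algorithm to find shortest paths with recourse, Networks 41 (2003).

[14] V. Aksakalli, D.E. Fishkind, C.E. Priebe, X. Ye, The reset disambiguation policy for navigating stochastic obstacle fields, Naval Research Logistics 58 (2011).

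[15] A.D. Kara, S. Yüksel, Near optimality of finite memory feedback policies in partially observed Markov decision processes, arXiv:2010.07452.

[16] N. Golowich, A. Moitra, D. Rohatgi, Planning in observable POMDPs in quasipolynomial time, arXiv:2201.04735.

[17] D. Gamarnik, D.A. Goldberg, T. Weber, Correlation decay in random decision networks, Mathematics of Operations Research 39 (2014).

[18] A.-S. Sznitman, M. Zerner, A law of large numbers for random walks in random environment, Annals of Probability 27 (1999).

[19] V.J. Lumelsky, A.A. Stepanov, Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape, Algorithmica 2 (1987).

[20] L. Fontes, C.M. Newman, First passage percolation for random colorings of $\mathbb Z^d$, Annals of Applied Probability 3 (1993).
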